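\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}

\def\mR{\mathbb{R}}
\def\mRd{\mathbb{R}^d}
\def\ve{\varepsilon}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cM{\mathcal{M}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cZ{\mathcal{Z}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator*{\mean}{mean}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[Generic Superconvergence for Optimal Transport]{Superconvergence of Fully-Discrete Optimal Transport for Smooth Maps on Arbitrary Meshes in Generic Position}
\author{Claude}
\date{Autonomous unpublished manuscript}


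\begin{abstract}
The fully-discrete method for quadratic optimal transport lumps two densities onto the Voronoi cells of two node sets of mesh size $h$ and solves a linear program. For smooth data it is first-order accurate, and this order is attained on Cartesian grids. We show that such behavior is exceptional, whatever the meshes. Suppose that the domains are Lipschitz, the densities are positive and of class $C^{0,\alpha}$, and the Brenier potential is uniformly convex and of class $C^{2,\alpha}$. Take any two node sets, and dilate and translate one of them. In mean square over these $d+1$ parameters, the discrete potentials and a local average of the barycentric map converge in $L^2$ with rate $O(h^{1+\alpha\delta})$. The exponent $\delta>0$ depends only on the dimension, and we do not compute it. The nodes need not be periodic, symmetric, separated or random. The proof combines a subadditive iteration from quantitative homogenization with a velocity averaging argument.
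\end{abstract}

\maketitle

\section{Introduction}
A standard way to compute the optimal transport (OT) between two densities is to replace both by Dirac masses and to solve a linear program. This works on any mesh and returns a transport plan together with a pair of potentials. In this section we recall the scheme, review what is known about its accuracy, and describe our contribution.

\subsection{Fully-Discrete Optimal Transport}
Let $\mu$ and $\nu$ be probability measures with densities $f$ and $g$ on bounded domains $X,Y\subset\mRd$. The optimal map for the quadratic cost is the gradient $T=\nabla\varphi$ of a convex function \cite{Brenier}, whose Legendre transform we denote by $\varphi^*$.

A \emph{node set of mesh size} $h\le1$ is a locally finite set $\cX\subset\mRd$ such that $\dist(x,\cX)\le h$ for all $x\in\mRd$. Given two such sets $\cX$ and $\cY$, we position the second one by means of a dilation and a translation:
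\begin{equation}\label{eq:theta}
\cY_\theta:=\tau^{-1}(\cY-t),\qquad \theta=(\tau,t)\in\Theta:=[1,2]\times[0,1]^d .
\end{equation}
Let $U_h$ and $V_h$ send a point to its nearest node in $\cX$ and $\cY_\theta$, respectively. As in \cite{LN}, each node receives the mass of its Voronoi cell:
\[
\mu_h:=(U_h)_\#\mu=\sum_{i=1}^Nf_i\delta_{x_i},\qquad \nu_h:=(V_h)_\#\nu=\sum_{j=1}^Mg_j\delta_{y_j}.
\]
Nodes without mass are discarded, and the dependence on $\theta$ is not displayed. A \emph{discrete solution} consists of a transport plan $\gamma_h=(\gamma_{h,ij})$ between $\mu_h$ and $\nu_h$ and nodal functions $\varphi_h,\psi_h$ such that
\begin{equation}\label{eq:LP}
\varphi_h(x_i)+\psi_h(y_j)\ge x_i\cdot y_j\quad\forall\,i,j,\qquad\text{with equality if }\gamma_{h,ij}>0 .
\end{equation}
These are the optimality conditions of the linear program $\min\sum_{i,j}\gamma_{h,ij}|x_i-y_j|^2$. Discrete solutions exist but need not be unique. The barycentric map is $T_h(x_i):=f_i^{-1}\sum_j\gamma_{h,ij}y_j$.

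\subsection{Error Estimates for OT and Our Contribution}
Li and Nochetto \cite{LN}, building on Gigli \cite{Gigli}, proved that $T_h$ converges in a weighted $L^2$ norm with rate $O(h^{1/2})$ if $T$ is Lipschitz. Berman \cite{Berman} had obtained the same rate for a semi-discrete scheme. If $T^{-1}$ is Lipschitz as well, the stability bounds of Manole, Balakrishnan, Niles-Weed and Wasserman \cite{MBNW} and of Balakrishnan and Manole \cite[Theorem 3]{BM} improve the rate to $O(h)$. This agrees with the experiments of Oberman and Ruan \cite[Section 4.3]{OR}. The dual solutions of the linear program have recently been studied in \cite{CPP,Ford}. Fast rates for potentials are known in the statistical one-sample problem \cite{GMS}, where one of the measures is not discretized.

It is natural to ask whether the mesh size is the limit of resolution of the fully-discrete scheme. There is a reason to believe so. If $\mu=\nu$ is uniform on a cube and the meshes are two shifted copies of a Cartesian grid, the slope of $\varphi_h$ has a systematic error of order $h$, which no averaging removes; see Proposition \ref{P:example}. Moreover, superconvergence for other discretizations usually rests on mesh symmetries, such as translation invariance \cite{BS}.

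We prove that the systematic error disappears for \emph{every} pair of meshes and most relative positions. Suppose that $X$ and $Y$ are Lipschitz, $f\in C^{0,\alpha}$ is positive, and $\varphi\in C^{2,\alpha}$ is uniformly convex; the precise hypotheses are in Assumption \ref{A:reg}. We average the barycentric map over balls slightly larger than the cells,
\begin{equation}\label{eq:Tbar}
\overline T_h(x):=\frac1{|X\cap B_H(x)|}\int_{X\cap B_H(x)}T_h(U_h(x'))\,dx',\qquad H:=h^{1-\alpha/4},
\end{equation}
and measure the error of a discrete solution by
\begin{equation}\label{eq:error}
\begin{aligned}
\mathcal R_h^2:={}&\min_{c\in\mR}\sum_{i=1}^Nf_i\,|\varphi(x_i)-\varphi_h(x_i)-c|^2\\
&+\min_{c\in\mR}\sum_{j=1}^Mg_j\,|\varphi^*(y_j)-\psi_h(y_j)-c|^2+\|T-\overline T_h\|_{L^2(X)}^2 .
\end{aligned}
\end{equation}
Theorem \ref{T:main} states that, for any choice of discrete solutions,
\begin{equation}\label{eq:main}
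\Big(\int_\Theta\mathcal R_h^2\,d\theta\Big)^{1/2}\le C\,h^{1+\alpha\delta},
\end{equation}
where $\delta>0$ depends only on $d$, and $C$ does not depend on the node sets. Hence, for any geometrically refined sequence of meshes, the order of convergence exceeds one for almost every $\theta$ (Corollary \ref{C:ae}). The scheme itself is unchanged. We know of no earlier estimate of order larger than one for general node sets. Our $\delta$ is small and presumably far from optimal; Proposition \ref{P:example} shows that the exponent in \eqref{eq:main} cannot exceed $3/2$.

The mechanism is as follows. The least cost of transporting a piece of one mesh onto a piece of the other depends on their relative shift, and its derivative with respect to the shift is the systematic error. A dilation makes the shift vary from place to place, so these errors should cancel over larger regions. The obstacle is that the discrete plan is a global object and can adapt to the shift at every scale. We control this adaptation by the decrease of a subadditive energy from one scale to the next.

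Several of our tools are borrowed. The iteration over scales follows Armstrong and Smart \cite{AS}, and the multiscale Poincar\'e inequality is from \cite{AKM}. That theory uses independence of the coefficients and uniform convexity, and neither is available here. We replace the former by a form of velocity averaging \cite{GLPS}, and the latter by the behavior of the quadratic cost under shifts. Shifts are used in a related way for random surfaces in \cite{DEHP}. Subadditivity and stationary couplings are familiar from random matching \cite{BB,HS}, and averaging over the position of a lattice goes back to Kendall \cite{Kendall}.

\subsection{Outline}
Section \ref{S:reg} contains our assumptions and the first-order estimates. In Section \ref{S:cell} we introduce transport problems on cubes and show that one quantity $B_n$ controls their stability. In Section \ref{S:decay} we prove that $B_n$ decays algebraically with the size of the cube. In Section \ref{S:error} we derive \eqref{eq:main} and show that exceptional positions exist.

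\section{Regularity and First-Order Estimates}\label{S:reg}

\begin{Assumption}[$(\lambda,\alpha)$-regularity]\label{A:reg}
The sets $X,Y$ are bounded connected Lipschitz domains, and $f\in C^{0,\alpha}(\overline X)$ is strictly positive, with $0<\alpha\le1$. We have $\nu=T_\#\mu$ and $Y=T(X)$, where $T=\nabla\varphi$ and $\varphi:\mRd\to\mR$ satisfies
\[
\lambda^{-1}I\le D^2\varphi\le\lambda I\quad\text{in }\mRd,\qquad\varphi\in C^{2,\alpha}(\overline X).
\]
\end{Assumption}

In the terminology of \cite{LN}, both $(\mu,\nu)$ and $(\nu,\mu)$ are $\lambda$-regular. By \cite{Caffarelli}, the assumption holds for some $\lambda$ and $\alpha$ if $X,Y$ are smooth and uniformly convex and $f,g$ are H\"older continuous and bounded away from zero. To extend $\varphi$ in that case, take a compactly supported $C^2$ extension and add a large multiple of $\dist(\cdot,X)^2$.

In this section and in Section \ref{S:error}, the constants $C,c>0$ may depend on $d$ and the data in Assumption \ref{A:reg}, but not on $h$, $\theta$, the nodes or the discrete solution. Pointwise relations are understood outside a Lebesgue null set in each variable. This is harmless because all couplings to which we apply them have absolutely continuous marginals. We fix an even mollifier $\rho_h\ge0$ that is supported in $B_h$ and positive on $\overline{B}_{h/2}$.

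\begin{Lemma}[smoothing]\label{L:smooth}
Let $\mathcal O\subset\mRd$ be open with $|\mathcal O\cap B_{h/2}(x)|\ge c_0h^d$ for all $x\in\mathcal O$. If $|v(x)-v(x')|\le h(Z(x)+Z(x'))$ for all $x,x'\in\mathcal O$ with $|x-x'|\le h$, then there is a smooth function $w$ such that
\[
\|\nabla w\|_{L^q(\mathcal O)}+h^{-1}\|v-w\|_{L^q(\mathcal O)}\le C(d,c_0)\|Z\|_{L^q(\mathcal O)}\qquad\forall\,1\le q\le\infty .
\]
\end{Lemma}
\begin{proof}
Let $w:=(\rho_h*(v1_{\mathcal O}))/(\rho_h*1_{\mathcal O})$. Both $|w(x)-v(x)|$ and $h|\nabla w(x)|$ are bounded by $Ch^{-d}\int_{\mathcal O\cap B_h(x)}|v(x')-v(x)|\,dx'$. Now use the hypothesis and Young's inequality.
\end{proof}

The gap $D(x,y):=\varphi(x)+\varphi^*(y)-x\cdot y$ lies between $\frac1{2\lambda}|y-T(x)|^2$ and $\frac\lambda2|y-T(x)|^2$. Given a discrete solution, we set
\[
u_h:=(\varphi-\varphi_h)\circ U_h,\quad v_h:=(\varphi^*-\psi_h)\circ V_h,\quad c_h(x,y):=D(U_h(x),V_h(y)).
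\]
We lift $\gamma_h$ to a plan $\pi_h$ between $\mu$ and $\nu$ by spreading each mass $\gamma_{h,ij}$ over the product of the two Voronoi cells, proportionally to $\mu\otimes\nu$. Then \eqref{eq:LP} reads
\begin{equation}\label{eq:slack}
u_h(x)+v_h(y)\le c_h(x,y),\qquad\text{with equality $\pi_h$-a.e.}
\end{equation}
The first estimate below is a special case of \cite[Theorem 3]{BM}.

\begin{Lemma}[first-order estimates]\label{L:first}
Under Assumption \ref{A:reg} we have
\begin{equation}\label{eq:first}
\int\big(c_h(x,y)+|y-T(x)|^2\big)\,d\pi_h\le Ch^2 .
\end{equation}
Moreover, there is $w_h\in H^1(Y)$ such that, for all $|s|\le h$,
\begin{equation}\label{eq:first-dual}
h\|\nabla w_h\|_{L^2(Y)}+\|v_h-w_h\|_{L^2(Y)}+\|v_h(\cdot+s)-v_h\|_{L^2(Y\cap(Y-s))}\le Ch^2 .
\end{equation}
The analogous statement holds for $u_h$ on $X$.
\end{Lemma}
\begin{proof}
By \eqref{eq:slack}, $\int c_h\,d\pi_h=\int(u_h+v_h\circ T)\,d\mu\le\int c_h(x,T(x))\,d\mu\le Ch^2$. Since $|y-T(x)|^2\le C(c_h+h^2)$, this gives \eqref{eq:first}. If equality holds in \eqref{eq:slack} at $(x,y)$ and $|y'-y|\le h$, then
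\[
v_h(y')-v_h(y)\le c_h(x,y')-c_h(x,y)\le Ch\,(h+|y-T(x)|).
\]
Let $Z(y)$ be the conditional mean of $C(h+|y-T(x)|)$ given $y$ under $\pi_h$. Since $g$ is bounded below, $\|Z\|_{L^2(Y)}\le Ch$. Exchanging $y$ and $y'$, we see that Lemma \ref{L:smooth} applies, and \eqref{eq:first-dual} follows. The proof for $u_h$ is the same.
\end{proof}

We will also use Bogovski\u{\i}'s theorem \cite[Section III.3]{Galdi}: on a bounded connected Lipschitz domain, every $w\in L^2$ with zero mean is the divergence of a field $\zeta\in H^1_0$ with $\|\nabla\zeta\|_{L^2}\le C\|w\|_{L^2}$. The constant is invariant under scaling.

\section{Quantitative Stability of Cell Energies}\label{S:cell}
After a magnification and a linear change of variables, $T$ is locally close to the identity and the nearest-node maps are bounded perturbations of the identity. We now study this model situation. We call a measurable field $a:\mRd\to\mRd$ \emph{admissible} if it is periodic with respect to some full-rank lattice and
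\begin{equation}\label{eq:adm}
|a|\le1,\qquad\Big|\int a\,\zeta\Big|\le\int|\nabla\zeta|\quad\text{for all compactly supported }\zeta\in BV(\mRd).
\end{equation}
We fix two admissible fields $a,b$ with period tori $\mathbb T_a,\mathbb T_b$. Periodicity only serves to define averages: \emph{all constants in Sections \ref{S:cell} and \ref{S:decay} depend on $d$ alone.}

Let $\av{\cdot}$ be the mean over $p=(x,y,\tau)\in\mathbb P:=\mathbb T_a\times\mathbb T_b\times[1,2]$, and define
\[
U_p(\xi):=\xi+a(x+\xi),\qquad V_p(\eta):=\eta+\tau^{-1}b(y+\tau\eta),
\]
and $c_p(\xi,\eta):=\frac12|V_p(\eta)-U_p(\xi)|^2$. The fields $U_p-id$ and $V_p-id$ again satisfy \eqref{eq:adm}. We use two commuting measure-preserving actions of $\mRd$ on $\mathbb P$,
\[
p_z:=(x+z,y+\tau z,\tau),\qquad p^s:=(x,y+\tau s,\tau).
\]
The first one moves both meshes and the second one shifts the target only:
\begin{equation}\label{eq:actions}
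c_{p_z}(\xi,\eta)=c_p(\xi+z,\eta+z),\qquad V_{p^s}(\eta)=V_p(\eta+s)-s .
\end{equation}
We write $\cM$ for the centered Hardy--Littlewood maximal operator in the variable $y$. The Euclidean maximal inequality, applied on large cubes, gives $\av{(\cM F)^2}\le C\av{F^2}$.

For two cubes $Q',Q''$, let $W_p(Q',Q'')$ be the least cost $\int c_p\,d\pi$ of a coupling $\pi$ of their uniform probability measures. Let $Q_n$ be the cube of side $2^n$ centered at the origin. For $n\ge0$, the \emph{cell energy} is
\[
E_n(p):=W_p(Q_n,Q_n)\in[0,2].
\]
It is continuous in $p$ because $p\mapsto(U_p,V_p)$ is continuous into $L^2(Q_n)$. For $m\le n$, let $\cZ_{m,n}$ be the set of centers of the dyadic subcubes of $Q_n$ of side $2^m$. Combining couplings of the subcubes, we obtain
\begin{equation}\label{eq:subadd}
E_n\le\cA_{m,n}E_m,\qquad\text{where}\quad\cA_{m,n}F(p):=\mean_{z\in\cZ_{m,n}}F(p_z).
\end{equation}
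In particular, the sequence $\cE_n:=\av{E_n}$ is nonincreasing.

When $n$ is fixed we abbreviate
\[
Q:=Q_n,\qquad R:=2^n,\qquad\beta:=\frac1{d+2},\qquad L:=R^{1-2\beta}.
\]
We denote by $(v)_{Q'}$ the mean of $v$ over $Q'$ and set $\|v\|^2:=(|v|^2)_Q$. For any integer $m\le n$, possibly negative, $(v)_m$ is the projection of $v$ onto functions that are constant on the dyadic subcubes of $Q$ of side $2^m$. Telescoping these projections yields
\begin{equation}\label{eq:mart}
|(\zeta\cdot j)_Q|\le\|\zeta\|\,\|(j)_m\|+\sum_{k<m}\|\zeta-(\zeta)_{k+1}\|\,\|(j)_k\|\qquad\forall\,\zeta,j\in L^2(Q).
\end{equation}

\begin{Lemma}[cell potentials]\label{L:pot}
For every $p$ and $n\ge0$ there are $u:Q\to\mR$, $v:\mRd\to\mR$ and a Lipschitz function $w:\mRd\to\mR$ with $(w)_Q=0$ such that
\begin{gather}
u(\xi)+v(\eta)\le\min\{c_p(\xi,\eta),\,CL(L+|\xi-\eta|)\},\qquad(u+v)_Q=E_n(p),\label{eq:feas}\\
\|\nabla w\|\le C,\quad|\nabla w|\le CL,\quad|v-w|\le CL(1+\dist(\cdot,Q)),\quad|u|+|w|\le CLR.\label{eq:potbounds}
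\end{gather}
\end{Lemma}
\begin{proof}
Apply Kantorovich duality \cite[Theorem 5.10]{Villani} to the images under $U_p$ and $V_p$ of the uniform measure on $Q$, and pull back to $Q$. This gives bounded $u,v$ on $Q$ with $u(\xi)+v(\eta)\le c_p(\xi,\eta)$, and an optimal coupling $\pi$ concentrated on the \emph{contact pairs}, where equality holds. Note that $\int|\xi-\eta|^2d\pi\le16$.

We first bound the length of contact pairs by a standard argument; compare \cite{GO}. Two contact pairs satisfy $(U_p(\xi)-U_p(\xi'))\cdot(V_p(\eta)-V_p(\eta'))\ge0$. Let $\ell:=|\xi-\eta|\ge100$. If $\xi'$ is within $\ell/100$ of $(\xi+\eta)/2$ and $|\xi'-\eta'|\le\ell/100$, the two factors are within $\ell/25$ of $(\xi-\eta)/2$ and $(\eta-\xi)/2$, which is impossible. Hence a subset of $Q$ of volume at least $c\ell^d$ is moved by more than $\ell/100$. Thus $\ell^{d+2}\le CR^d$, that is, $\ell\le CL$.

If $(\xi,\eta)$ is a contact pair and $\eta'\in Q$, $|\eta'-\eta|\le1$, then
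\[
v(\eta')-v(\eta)\le c_p(\xi,\eta')-c_p(\xi,\eta)\le C(1+|\xi-\eta|).
\]
Let $Z(\eta)$ be the conditional mean of the right-hand side given $\eta$, so that $\|Z\|\le C$ and $Z\le CL$. Lemma \ref{L:smooth} with $h=1$ provides $w$ on $Q$. We add opposite constants to $u$ and to $v,w$ to arrange $(w)_Q=0$. Almost every $\xi$ belongs to a contact pair, whence $|u+w|\le CL^2$ on $Q$.

Finally, we extend $w$ by composing it with the projection onto $Q$, and we set $v:=w-C_2L(1+\dist(\cdot,Q))$ outside $Q$. Then \eqref{eq:potbounds} holds, and $u(\xi)+v(\eta)\le CL(L+|\xi-\eta|)$ with $C$ independent of $C_2$. This is at most $c_p(\xi,\eta)$ if $|\xi-\eta|\ge C_1L$ and $C_1$ is large. If $|\xi-\eta|<C_1L$ and $\eta\notin Q$, pick $\eta'\in Q$ within distance one of the projection of $\eta$. We have
\[
u(\xi)+w(\eta)\le c_p(\xi,\eta')+CL\le c_p(\xi,\eta)+CL(1+\dist(\eta,Q)),
\]
so \eqref{eq:feas} holds for $C_2$ large.
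\end{proof}

The next lemma relates the mean slope of the potentials to the variation of the energy.

\begin{Lemma}[perturbation of cell energies]\label{L:pert}
Let $u,v,w$ be as in Lemma \ref{L:pot}, let $0\le m\le n$ and $r:=2^m$. For $z\in\cZ_{m,n}$ set
\[
G_z:=(\nabla w)_{z+Q_m},\qquad\Delta_z:=E_m(p_z)-(u+v)_{z+Q_m}.
\]
Then $\Delta_z\ge0$, $\mean_z\Delta_z=(\cA_{m,n}E_m-E_n)(p)$, and for all $s\in\mRd$
\begin{equation}\label{eq:subgrad}
s\cdot G_z-\tfrac12|s|^2\le\Delta_z+E_m(p_z^s)-E_m(p_z)+C\frac Lr\big(|s|+|s|^2\big).
\end{equation}
Moreover, $E_n$ is Lipschitz in $(y,\tau)$, uniformly in $x$, and wherever the derivatives exist
\begin{equation}\label{eq:deriv}
|\nabla_yE_n|\le|(\nabla w)_Q|+CL/R\le C,\qquad|\partial_\tau E_n|\le|(\xi\cdot\nabla w)_Q|+CL .
\end{equation}
\end{Lemma}
\begin{proof}
The assertions about $\Delta_z$ follow from \eqref{eq:feas}. Let $Q':=z+Q_m$. We use \eqref{eq:actions} and expand the square. The cross term depends only on the marginals and is controlled by \eqref{eq:adm}, whence
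\begin{equation}\label{eq:shift}
W_p(Q',Q'+s)=E_m(p_z^s)+\tfrac12|s|^2+O(|s|/r).
\end{equation}
By \eqref{eq:feas}, the left-hand side is at least $(u)_{Q'}+(v)_{Q'+s}$. The symmetric difference of $Q'$ and $Q'+s$ has volume at most $C|s|r^{d-1}$, and $|v-w|\le CL(1+|s|)$ on it. For the same reason, the gradient of $s\mapsto(w)_{Q'+s}$ equals $G_z+O(L|s|/r)$. Therefore
\[
(v)_{Q'+s}-(v)_{Q'}=s\cdot G_z+O\big(Lr^{-1}(|s|+|s|^2)\big),
\]
and \eqref{eq:subgrad} follows. For $m=n$ we have $\Delta_0=0$, and \eqref{eq:subgrad} is a one-sided Lipschitz bound at every $p$. It implies Lipschitz continuity in $y$ and the first bound in \eqref{eq:deriv}.

Now let $p':=(x,y,\kappa\tau)\in\mathbb P$ with $|\kappa-1|\le1/R$. Since $V_p(\kappa\eta)=\kappa V_{p'}(\eta)$,
\[
W_p(Q,\kappa Q)=\kappa E_n(p')+\frac{\kappa-1}2\Big(\kappa\|V_{p'}\|^2-\|U_p\|^2\Big).
\]
By \eqref{eq:adm}, both $\|V_{p'}\|^2$ and $\|U_p\|^2$ equal $(|\xi|^2)_Q+O(1)$. The left-hand side is at least $(u)_Q+(v)_{\kappa Q}$, and arguing as before we find $(v)_{\kappa Q}-(v)_Q=(\kappa-1)(\xi\cdot\nabla w)_Q+O(L|\kappa-1|)$. Consequently,
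\[
E_n(p')-E_n(p)\ge(\kappa-1)(\xi\cdot\nabla w)_Q-C|\kappa-1|\big(L+R^2|\kappa-1|\big),
\]
which proves the assertions about $\tau$.
\end{proof}

\begin{Lemma}[choice of a shift]\label{L:choice}
Let $F:\mathbb P\to\mR$ be Lipschitz in $y$, let $p\in\mathbb P$ and $G\in\mRd$.
\begin{enumerate}[(a)]
\item If $G\ne0$ and $B\ge0$ is a Borel function on $\mathbb P$, there is $s$ with $|s|\le\frac32|G|$, $s\cdot G-\frac12|s|^2\ge\frac38|G|^2$, and
\[
B(p^s)+|G|^{-1}|F(p^s)-F(p)|\le C\,\cM\big(B+|\nabla_yF|\big)(p).
\]
\item If $\Delta\ge0$, $0\le\epsilon\le\frac1{20}$, and $s\cdot G-\frac12|s|^2\le\Delta+F(p^s)-F(p)+\epsilon(|s|+|s|^2)$ for all $s$, then $|G|^2\le C\big(\Delta+(\cM|\nabla_yF|(p))^2+\epsilon^2\big)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
The first two conditions in (a) hold in the ball $|s-G|\le|G|/2$, which fills a fraction $3^{-d}$ of the ball $|s|\le\frac32|G|$. Integrating $\nabla_yF$ along rays, we see that the mean of the left-hand side over the latter ball is at most $C\cM(B+|\nabla_yF|)(p)$. This proves (a). For (b), insert this $s$, with $B=0$, and use Young's inequality.
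\end{proof}

We can now define the quantity that measures the failure of the energy to be additive and shift invariant near the scale $R$:
\begin{equation}\label{eq:B}
B_n^2:=R^{-\beta/2}+\sum_{m=0}^n2^{(m-n)/2}\Big(\cA_{m,n}E_m-E_n+\cA_{m,n}\big[(\cM|\nabla_yE_m|)^2\big]\Big).
\end{equation}
It is bounded by $C$, and it does not depend on a choice of potentials.

\begin{Proposition}[flatness of cell potentials]\label{P:flat}
The function $w$ of Lemma \ref{L:pot} satisfies
\begin{equation}\label{eq:flat}
\|w-(w)_m\|\le CR\,2^{3(m-n)/4}B_n(p)\qquad\forall\,m\le n .
\end{equation}
In particular $\|w\|\le CRB_n(p)$. Moreover, $|\partial_\tau E_n|\le CRB_n$ a.e.
\end{Proposition}
\begin{proof}
We claim that $\|(\nabla w)_m\|^2\le C2^{(n-m)/2}B_n^2$ for all $m\le n$. If $m\ge(1-\beta)n$, then $L/2^m\le R^{-\beta}$. For $R$ larger than a constant, we apply Lemma \ref{L:choice}(b) to \eqref{eq:subgrad} and average over $z$ to get the claim. In the remaining cases $2^{(n-m)/2}B_n^2\ge c$, and the claim follows from $\|\nabla w\|\le C$.

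Combining the claim with \eqref{eq:mart} and Poincar\'e's inequality on subcubes gives
\begin{equation}\label{eq:msP}
|(\zeta\cdot\nabla w)_Q|\le C\big(\|\nabla\zeta\|+2^{-m}\|\zeta\|\big)\,R\,2^{3(m-n)/4}B_n\qquad\forall\,\zeta\in H^1(Q).
\end{equation}
To prove \eqref{eq:flat}, solve $\dv\zeta=w-(w)_m$ with zero boundary values on each subcube of side $2^m$ and integrate by parts. To bound $\partial_\tau E_n$, take $\zeta(\xi)=\xi$ and $m=n$ in \eqref{eq:msP}, and use \eqref{eq:deriv}.
\end{proof}

Flat potentials can be localized, and then they bound from below the energy of any plan. Let $\chi_n$ be the density of the sum of four independent points uniformly distributed in $Q_{n-2}$. It is an even $C^2$ function supported in $Q_n$, with $|D^k\chi_n|\le CR^{-d-k}$ for $k\le2$. Since $Q_{n-1}$ is the union of $2^d$ translates of $Q_{n-2}$, there is a probability measure $\varpi_n$ supported in $Q_n$ such that
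\begin{equation}\label{eq:refine}
\chi_{n+1}=\varpi_n*\chi_n .
\end{equation}
Let $\omega_{m,z}$ be the value of $R^d((\chi_n)_m-(\chi_n)_{m+1})$ on $z+Q_m$. We define the \emph{weighted energy}
\begin{equation}\label{eq:F}
F_n(p):=E_n(p)+\sum_{m=0}^{n-1}\mean_{z\in\cZ_{m,n}}\omega_{m,z}E_m(p_z),
\end{equation}
and note that $|\omega_{m,z}|\le C2^{m-n}$ and $\mean_z\omega_{m,z}=0$.

\begin{Lemma}[weighted energy]\label{L:F}
We have $|F_n|\le C$, $\av{F_n}=\cE_n$, and $|\nabla_yE_n|+|\nabla_yF_n|\le CB_n$ for all $(x,\tau)$ and a.e.\ $y$. The potentials of Lemma \ref{L:pot} satisfy
\[
\Big|\int\chi_n(u+v)-F_n(p)\Big|\le CB_n(p)^2 .
\]
\end{Lemma}
\begin{proof}
The first three assertions are immediate from \eqref{eq:B} and \eqref{eq:F}. Since $u+v\le2$ on $Q$ and $(u+v)_Q\ge0$, we have $(|u+v|)_Q\le4$. Replacing $\chi_n$ by $(\chi_n)_0$ thus changes the integral by $O(1/R)$. Telescoping then gives the right-hand side of \eqref{eq:F} with $(u+v)_{z+Q_m}$ in place of $E_m(p_z)$. By Lemma \ref{L:pert}, the difference is at most $C\sum_m2^{m-n}(\cA_{m,n}E_m-E_n)$.
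\end{proof}

Let $\Gamma$ be a nonnegative measure on $\mRd\times\mRd$ whose marginals have densities bounded by $2$ on $3Q$. Its \emph{flux} $j$ is the density of the vector measure $\int_{\eta\in\mRd}(\eta-\xi)\,\Gamma(d\xi,d\eta)$. We set
\begin{gather*}
S:=1+R^{-d}\int_{\{\xi\in3Q\}\cup\{\eta\in3Q\}}|\eta-\xi|^2\,d\Gamma,\\
J:=\int\chi_n\,j,\qquad K:=\sum_{m\le n}2^{3(m-n)/4}\|(j)_m\| .
\end{gather*}
We always assume $S<\infty$, so that $K\le C\|j\|\le CS^{1/2}$.

\begin{Proposition}[local lower bound]\label{P:lower}
Suppose that either
\begin{enumerate}[(i)]
\item both marginals of $\Gamma$ equal Lebesgue measure, and $s\in\mRd$; or
\item they are absolutely continuous, with densities within $R^{-3}$ of $1$ on $3Q$, and $|s|\le1$.
\end{enumerate}
Then there is a function $\Lambda\le c_p$ on $Q\times\mRd$ such that, with $B:=B_n(p^s)$,
\begin{equation}\label{eq:lower}
\int\chi_n(\xi)\Lambda\,d\Gamma\ge F_n(p^s)+s\cdot J-\tfrac12|s|^2-CB(B+K+|s|)-CR^{-2\beta}(S+|s|^2).
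\end{equation}
If $|s|\le1$, then also $\Lambda\le CL(L+|\xi-\eta|)$. In addition,
\begin{equation}\label{eq:bias}
\Big|\int\chi_n(\xi)(V_p(\eta)-\eta)\,d\Gamma\Big|+\Big|\int\chi_n(\xi)(U_p(\xi)-\xi)\,d\Gamma\Big|\le CS^{1/2}/R .
\end{equation}
\end{Proposition}
\begin{proof}
Replacing $\chi_n(\xi)$ by $\chi_n(\eta)$ in the first integral of \eqref{eq:bias} costs at most $CS^{1/2}/R$. Both integrals then involve one marginal only, and are $O(1/R)$ by \eqref{eq:adm}.

Let $u,v,w$ be the potentials for the parameter $p^s$, and set
\[
\Lambda(\xi,\eta):=u(\xi)+v(\eta-s)+s\cdot(V_p(\eta)-U_p(\xi))-\tfrac12|s|^2 .
\]
Both upper bounds on $\Lambda$ follow from \eqref{eq:actions} and \eqref{eq:feas}. By \eqref{eq:bias}, the last two terms of $\Lambda$ contribute $s\cdot J-\frac12|s|^2+O((S+|s|^2)/R)$ to \eqref{eq:lower}. For the second term we write $\eta':=\eta-s$ and
\begin{equation}\label{eq:split}
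\chi_n(\xi)v(\eta')=\chi_n(\eta')v(\eta')-w(\xi)\nabla\chi_n(\xi)\cdot(\eta'-\xi)-\mathsf r,
\end{equation}
where
\begin{align*}
\mathsf r:={}&v(\eta')\big[\chi_n(\eta')-\chi_n(\xi)-\nabla\chi_n(\xi)\cdot(\eta'-\xi)\big]\\
&+(v(\eta')-w(\xi))\,\nabla\chi_n(\xi)\cdot(\eta'-\xi).
\end{align*}
The remainder vanishes unless $\xi\in Q$ or $\eta'\in Q$. In that case let $\ell:=|\eta'-\xi|$. We have $|v(\eta')|\le CL(R+\ell)$, the bracket is at most $CR^{-d}\min\{\ell^2/R^2,\ell/R\}$, and $|v(\eta')-w(\xi)|\le CL(1+\ell)$. Hence $|\mathsf r|\le CR^{-d-2\beta}(1+\ell^2)$ and
\[
\int|\mathsf r|\,d\Gamma\le CR^{-2\beta}(S+|s|^2)
\]
provided $|s|\le R$, because then $Q+s\subset3Q$. This bound also holds for $|s|>R$: we are then in case (i), and the pairs with $\xi\notin Q$ contribute at most $\int\chi_n|v|\le CLR\le CR^{-2\beta}|s|^2$.

The terms $\chi_n(\xi)u(\xi)$ and $\chi_n(\eta')v(\eta')$ integrate to $\int\chi_n(u+v)+O(1/R)$, which is $F_n(p^s)+O(B^2)$ by Lemma \ref{L:F}. It remains to estimate the middle term in \eqref{eq:split}. The field $\zeta:=R^dw\nabla\chi_n$ satisfies, by Proposition \ref{P:flat} (flatness of cell potentials),
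\[
\|\zeta\|\le CB,\qquad\|\zeta-(\zeta)_m\|\le CR^{-1}\|w-(w)_m\|+C2^mR^{-2}\|w\|\le C2^{3(m-n)/4}B .
\]
In view of \eqref{eq:mart}, the integral of the middle term is at most $|(\zeta\cdot j)_Q|+2|s|\,\|\zeta\|\le CB(K+|s|)$ in absolute value. This proves \eqref{eq:lower}.
\end{proof}

\section{Decay of the Fluctuations}\label{S:decay}
The goal of this section is an algebraic decay rate for $\mathsf b_n:=\av{B_n^2}^{1/2}$. We first bound the derivative of the energy by its decrease over a few scales. We then bound the total remaining decrease in terms of $\mathsf b_n$, and close the loop. The following lemma is where the dilation is essential.

\begin{Lemma}[averaging over dilations]\label{L:avg}
If $F:\mathbb P\to\mR$ is continuous and Lipschitz in $(y,\tau)$, then for $0\le m\le n$ and $r:=2^m$
\[
\av{|\nabla_y\cA_{m,n}F|^2}\le C2^{m-n}\Big(\av{|\nabla_yF|^2}+r^{-2}\av{|\partial_\tau F|^2+F^2}\Big).
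\]
\end{Lemma}
\begin{proof}
Expand $F$ in a Fourier series in $(x,y)$, and let $\widehat F(\tau)$ be the coefficient of $e^{i(\ell'\cdot x+\ell\cdot y)}$, with $\ell\neq0$. The operator $\cA_{m,n}$ multiplies it by $\mean_ze^{i(\ell'+\tau\ell)\cdot z}$. Suppose, after relabeling, that $\ell_1$ is a component of $\ell$ of largest modulus. With $k:=2^{n-m}$, the squared modulus of the multiplier is at most
\[
\Phi\big(r(\ell_1'+\tau\ell_1)\big),\qquad\Phi(t):=\Big|\frac1k\sum_{q=0}^{k-1}e^{iqt}\Big|^2 .
\]
The function $\Phi\ge0$ is $2\pi$-periodic with mean $1/k$, so $\Phi-1/k$ has a primitive bounded by $2\pi/k$. We integrate by parts in $\tau$ and use $\sup|\widehat F|^2\le\int_1^2(|\widehat F|^2+2|\widehat F||\widehat F'|)$ for the boundary terms. This yields
\[
\int_1^2\Phi\big(r(\ell_1'+\tau\ell_1)\big)|\widehat F|^2\,d\tau\le\frac1k\int_1^2|\widehat F|^2\,d\tau+\frac C{kr|\ell|}\int_1^2|\widehat F|\big(|\widehat F|+|\widehat F'|\big)\,d\tau .
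\]
Multiply by $|\ell|^2$, apply Young's inequality, and sum over all frequencies.
\end{proof}

\begin{Lemma}[derivative of the energy]\label{L:grad}
Let $\mathsf g_n:=\av{|\nabla_yE_n|^2}^{1/2}$. For $0\le m\le n$,
\begin{equation}\label{eq:g}
\mathsf g_n^2\le C(\cE_m-\cE_n)+C2^{m-n}\mathsf b_m^2+C2^{-\beta n}.
\end{equation}
\end{Lemma}
\begin{proof}
Since $\mathsf g_n\le C$, we may assume that $n$ is large. Let $F:=\cA_{m,n}E_m$. By \eqref{eq:subadd},
\[
E_n(p^s)-E_n(p)\le(F-E_n)(p)+F(p^s)-F(p).
\]
We insert this into \eqref{eq:subgrad} for the whole cube $Q$. Lemma \ref{L:choice}(b) and \eqref{eq:deriv} then give
\[
|\nabla_yE_n|^2\le C\big(F-E_n+(\cM|\nabla_yF|)^2+R^{-4\beta}\big).
\]
We take the mean and use the maximal inequality and Lemma \ref{L:avg}. To conclude, note that $|\nabla_yE_m|+2^{-m}(|\partial_\tau E_m|+E_m)\le CB_m$ by Proposition \ref{P:flat} and Lemma \ref{L:F}.
\end{proof}

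\begin{Lemma}[remaining decrease of the energy]\label{L:gap}
For every $n_*\ge0$ there are numbers $0\le\mathsf j_n\le C$ such that for all $0\le n\le n_*$
\begin{equation}\label{eq:gap}
\cE_n-\cE_{n_*}+\tfrac14\mathsf j_n^2\le C\mathsf b_n^2+C\mathsf b_n\Big(\sum_{k=0}^n2^{(k-n)/2}\mathsf j_k^2\Big)^{1/2}.
\end{equation}
\end{Lemma}
\begin{proof}
By continuity and compactness, we can choose couplings $\pi_p$ of the uniform probability measure on $Q_{n_*}$ with itself, depending measurably on $p$ and taking finitely many values, such that $\int c_p\,d\pi_p\le E_{n_*}(p)+2^{-n_*}$. Define $\Gamma_p$ by
\[
\int\Psi\,d\Gamma_p:=\int_{\mRd}\int\Psi(\xi+z,\eta+z)\,d\pi_{p_z}(\xi,\eta)\,dz .
\]
Both marginals of $\Gamma_p$ equal Lebesgue measure, and $\Gamma_{p_z}$ is the translate of $\Gamma_p$ by $(-z,-z)$. Let $j_p$ be the flux of $\Gamma_p$, and let $S,J_n,K$ be the associated quantities at scale $n$. Fubini's theorem, \eqref{eq:actions} and the invariance of $\av\cdot$ give
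\[
\Big\langle\int\chi_n(\xi)c_p\,d\Gamma_p\Big\rangle\le\cE_{n_*}+2^{-n_*},\qquad\av S\le C,\qquad\Big\langle\int\zeta|j_p|^2\Big\rangle\le C\int\zeta\quad\forall\,\zeta\ge0 .
\]
We set $\mathsf j_n:=\av{|J_n|^2}^{1/2}\le C$, and observe that $\chi_k*j_p(z)=J_k(p_z)$.

We first estimate $K$. For $m\ge0$ and $e:=1_{Q_m}/|Q_m|$, \eqref{eq:refine} implies
\[
e=\chi_m*e+\sum_{k=0}^{m-1}\chi_k*(e-\varpi_k*e)+(e-\chi_0*e).
\]
Here $\|e-\varpi_k*e\|_{L^1}\le C2^{k-m}$ and $\|e-\chi_0*e\|_{L^1}\le C2^{-m}$. Testing against $j_p$ and using Minkowski's inequality, we obtain
\[
\av{\|(j_p)_m\|^2}^{1/2}\le C\sum_{k=0}^m2^{k-m}\mathsf j_k+C2^{-m}.
\]
For $m<0$ the left-hand side is at most $C$. Summing over $m\le n$ gives
\begin{equation}\label{eq:K}
\av{K^2}\le C\sum_{k=0}^n2^{(k-n)/2}\mathsf j_k^2+C2^{-n}.
\end{equation}

We now apply Proposition \ref{P:lower} (local lower bound) with the shift of Lemma \ref{L:choice}(a) for $G=J_n(p)$, $F=F_n$ and $B=B_n$; if $J_n(p)=0$ we take $s=0$. Since $|\nabla_yF_n|\le CB_n$, we find for a.e.\ $p$
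\begin{align*}
\int\chi_n(\xi)c_p\,d\Gamma_p\ge{}&F_n(p)+\tfrac38|J_n|^2-C\,\cM B_n\,(\cM B_n+K+|J_n|)\\
&-CR^{-2\beta}(S+|J_n|^2).
\end{align*}
For large $n$, Young's inequality absorbs the error terms containing $J_n$ and leaves $\frac14|J_n|^2$. We take the mean and use $\av{F_n}=\cE_n$, the maximal inequality, \eqref{eq:K} and $\mathsf b_n^2\ge R^{-\beta/2}$. This proves \eqref{eq:gap} for large $n$. For bounded $n$ it is trivial, since then $\mathsf b_n\ge c$.
\end{proof}

\begin{Theorem}[algebraic decay]\label{T:decay}
There are $\sigma\in(0,\beta/4]$ and $C$, depending only on $d$, such that for every pair of admissible fields
\[
\av{B_n^2}\le C2^{-\sigma n}\qquad\forall\,n\ge0 .
\]
\end{Theorem}
\begin{proof}
Fix $n_*$ and $0<\sigma\le\beta/4$. For a sequence $(\mathsf x_n)$ write $[\mathsf x]:=\sum_{n=0}^{n_*}2^{\sigma n}\mathsf x_n$, and let
\[
\Delta:=\sum_{n=0}^{n_*-1}2^{\sigma n}(\cE_n-\cE_{n+1}).
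\]
The constants below are independent of $\sigma$ and $n_*$. By \eqref{eq:B} and the maximal inequality,
\[
\mathsf b_n^2\le2^{-\beta n/2}+C\sum_{m=0}^n2^{(m-n)/2}\big(\cE_m-\cE_n+\mathsf g_m^2\big),
\]
whence $[\mathsf b^2]\le C(1+\Delta+[\mathsf g^2])$. Next, let $k\ge1$. We use \eqref{eq:g} with $m=n-k$ for $n\ge k$, and $\mathsf g_n\le C$ for $n<k$, to get
\[
[\mathsf g^2]\le C(k)(1+\Delta)+C2^{-k/2}[\mathsf b^2].
\]
Fixing $k=k(d)$ large, we conclude that
\begin{equation}\label{eq:bD}
[\mathsf b^2]\le C(1+\Delta).
\end{equation}

Let $\mathsf x_n:=\cE_n-\cE_{n_*}$. Summing \eqref{eq:gap} gives $[\mathsf x]+\frac14[\mathsf j^2]\le C[\mathsf b^2]+C[\mathsf b^2]^{1/2}[\mathsf j^2]^{1/2}$, and so $[\mathsf x]\le C(1+\Delta)$. On the other hand, summation by parts yields
\[
\Delta=\mathsf x_0+(1-2^{-\sigma})\sum_{n=1}^{n_*}2^{\sigma n}\mathsf x_n\le2+C\sigma(1+\Delta).
\]
For $\sigma=\sigma(d)$ small this implies $\Delta\le C$. Since $n_*$ is arbitrary, the assertion follows from \eqref{eq:bD}.
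\end{proof}

\section{Error Estimates for Fully-Discrete Schemes}\label{S:error}
We return to the measures $\mu,\nu$ and the error $\mathcal R_h$ defined in \eqref{eq:error}.

\begin{Theorem}[superconvergence in generic position]\label{T:main}
There is $\delta=\delta(d)>0$ with the following property. Let Assumption \ref{A:reg} hold, and let $\cX,\cY$ be any node sets of mesh size $h\le1$. Then there is a measurable function $\Err_h:\Theta\to[0,Ch]$ such that every discrete solution on the nodes $\cX,\cY_\theta$ satisfies $\mathcal R_h\le\Err_h(\theta)$, and
\[
\int_\Theta\Err_h(\theta)^2\,d\theta\le Ch^{2+2\alpha\delta}.
\]
The constant $C$ depends only on $d$ and the data in Assumption \ref{A:reg}.
\end{Theorem}

\begin{proof}
Choose $R=2^n$ with $R\le h^{-\alpha/8}<2R$, and let $\ve:=R^{-\sigma/4}$ with $\sigma$ from Theorem \ref{T:decay}. The radius $H$ of \eqref{eq:Tbar} satisfies
\begin{equation}\label{eq:scales}
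Rh/H\le R^{-1},\qquad H\le H^\alpha\le R^{-6},\qquad H^{1+\alpha}+H^{3/2}\le2h/R .
\end{equation}
The mean of $T$ over $X\cap B_H(x)$ differs from $T(x)$ by $O(H^{1+\alpha})$ if $B_H(x)\subset X$, and by $O(H)$ on the remaining set of measure $O(H)$. Thus
\begin{equation}\label{eq:consist}
\|T-\overline T_h\|_{L^2(X)}\le\Big\|\frac1{|X\cap B_H(\cdot)|}\int_{X\cap B_H(\cdot)}e_h\Big\|_{L^2(X)}+Ch/R,
\end{equation}
where $e_h:=T_h\circ U_h-T$. Since $e_h(x)$ is the conditional mean of $V_h(y)-T(x)$ under $\pi_h$, Lemma \ref{L:first} and Poincar\'e's inequality give $\|e_h\|_{L^2(X)}\le Ch$ and $\mathcal R_h\le Ch$. We may therefore assume that $h$ is small.

\medskip\noindent\emph{Step 1: local coordinates.}
Consider the cubes $P$ of the grid of side $H$ that are contained in $X$. Let $P^\circ$ consist of the points of $P$ at distance at least $C_0Rh$ from $\partial P$, with $C_0$ a large constant, and let $X':=\bigcup_PP^\circ$. Then $|X\setminus X'|\le C/R$. Fix $P$, let $A$ be the value of $D^2\varphi$ at its center, and let $\hbar:=2\sqrt\lambda\,h$. For $x_0\in P^\circ$ we introduce coordinates $(\xi,\eta)$ by
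\[
x=x_0+\hbar A^{-1/2}\xi,\qquad y=T(x_0)+\hbar A^{1/2}\eta .
\]

The Voronoi structure enters through the identity $x-U_h(x)=\nabla q(x)$, where $q:=\frac12\dist(\cdot,\cX)^2\le h^2/2$. Let $\widetilde q$ be the periodic extension of $q\min\{1,h^{-1}\dist(\cdot,\partial P)\}$ from $P$. Define $\widetilde q{\,}'$ in the same way from $\cY$ and a fixed cube that contains the unit neighborhood of $\tau Y+t$ for all $\theta\in\Theta$. The fields
\[
a(\xi):=-\hbar^{-1}A^{1/2}\nabla\widetilde q\,(\hbar A^{-1/2}\xi),\qquad b(\eta):=-\hbar^{-1}A^{-1/2}\nabla\widetilde q{\,}'(\hbar A^{1/2}\eta)
\]
are admissible, as one sees by integrating by parts. With the parameter
\[
p=p(x_0,\theta):=\big(\hbar^{-1}A^{1/2}x_0,\ \hbar^{-1}A^{-1/2}(\tau T(x_0)+t),\ \tau\big),
\]
the map $U_h$ becomes $U_p$ for $\xi\in3Q$, and $V_h$ becomes $V_p$ for all $y\in Y$. The map $(x_0,\theta)\mapsto p$ is injective with constant Jacobian, and its image fills a fixed fraction of $\mathbb P$. Hence
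\begin{equation}\label{eq:transfer}
\int_\Theta\int_{P^\circ}\Psi(p(x_0,\theta))\,dx_0\,d\theta\le C|P|\,\av\Psi\qquad\forall\,\Psi\ge0 .
\end{equation}

Let $\Gamma$ be the image of $\pi_h$ in the coordinates $(\xi,\eta)$, divided by $f(x_0)\hbar^d\det A^{-1/2}$. Its marginals have densities $f(x)/f(x_0)$ and $g(y)\det A/f(x_0)$. On $P$, the functions $f$ and $D^2\varphi$ oscillate by $O(R^{-6})$, and $(g\circ T)\det D^2\varphi=f$. So $\Gamma$ satisfies condition (ii) of Proposition \ref{P:lower}. In the new coordinates, $T$ fixes the origin and has derivative $I+O(R^{-3})$ on $3Q$, and so does $T^{-1}$. Taylor's formula for $\varphi$ and $\varphi^*$ gives
\begin{alignat}{2}
|\hbar^{-2}c_h-c_p|&\le C/R&&\quad\text{if }\xi\in3Q\text{ and }\eta\in3Q,\label{eq:cost}\\
|\eta-\xi|^2&\le C(1+h^{-2}c_h)&&\quad\text{if }\xi\in3Q\text{ or }\eta\in3Q.\label{eq:long}
\end{alignat}
Let $S(x_0)$ and $J(x_0)$ be the quantities associated with $\Gamma$. By \eqref{eq:long}, \eqref{eq:first} and Fubini's theorem, $\int_{X'}S\,dx_0\le C$.

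\medskip\noindent\emph{Step 2: comparison with the cell problem.}
Let $k(x-x_0)$ and $k'(x-x_0)$ be the probability densities in $x$ that correspond to $\chi_n(\xi)$ and to the uniform density on $Q$. They depend on $P$, and are supported in $P$ within distance $CRh$ of $x_0$. Let $\varsigma$ range over the vectors $0,\pm\ve he_1,\dots,\pm\ve he_d$, and put $s:=\hbar^{-1}A^{-1/2}\varsigma$. Then $|s|\le\ve$ and $\max_\varsigma s\cdot J\ge c\ve|J|$. Define
\begin{align*}
I(x_0)&:=\hbar^{-2}\int\chi_n(\xi)c_h\,d\Gamma,\qquad I'(x_0):=\hbar^{-2}\int k'(x-x_0)(u_h+v_h\circ T)\,dx,\\
G(x_0)&:=\hbar^{-2}\max_\varsigma\int k'(x-x_0)\big(v_h(T(x)+\varsigma)-v_h(T(x))\big)\,dx\ge0,\\
\Xi(p)&:=\sum_\varsigma\big(B_n(p^s)+|F_n(p^s)-F_n(p)|+|E_n(p^s)-E_n(p)|\big).
\end{align*}
Lemma \ref{L:F} and Theorem \ref{T:decay} (algebraic decay) imply $\av{\Xi^2}\le C\ve^4$. We claim that
\begin{align}
F_n(p)+c\ve|J|^2&\le I+C\,\Xi S^{1/2}+C\ve^2S,\label{eq:primal}\\
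I'+G&\le E_n(p)+\Xi+C\ve^2.\label{eq:dual}
\end{align}

The function $\Lambda$ of Proposition \ref{P:lower} satisfies $\Lambda\le\hbar^{-2}c_h+C/R$. For $\eta\in3Q$ this follows from \eqref{eq:cost}. For $\eta\notin3Q$ we have $|\eta-\xi|\ge R$, and it follows from \eqref{eq:long} and $\Lambda\le CL(L+|\xi-\eta|)$, because $L/R$ is small. Maximizing \eqref{eq:lower} over $\varsigma$ gives \eqref{eq:primal} with $|J|$ in place of $|J|^2$, which suffices when $|J|$ is bounded by a constant. When $|J|$ exceeds a large constant, \eqref{eq:primal} follows directly from $|F_n|\le C$ and the bound $|J|^2\le C(1+I)$, a consequence of \eqref{eq:long}.

For \eqref{eq:dual}, note that in local coordinates the image of the uniform measure on $Q$ under $T+\varsigma$ is within $CR^{-3}$, in total variation, of the uniform measure on $Q+s$. Also, $c_p\le CR^2$ on $3Q\times3Q$. By \eqref{eq:cost}, the uniform measure on $Q$ and its image admit a coupling whose $c_h$-cost is at most $\hbar^2(W_p(Q,Q+s)+C/R)$. Integrating \eqref{eq:slack} against this coupling and using \eqref{eq:shift} proves \eqref{eq:dual}.

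\medskip\noindent\emph{Step 3: absence of a duality gap.}
We now show that $I$ and $I'$ have almost the same integral. Let $\mathfrak m(x):=\int_{X'}k(x-x_0)\,dx_0$. Since the cubes $P$ do not overlap, $0\le\mathfrak m\le1$, and
\[
\int_{X'}I\,d\mu=\hbar^{-2}\int\mathfrak m(x)\,c_h\,d\pi_h .
\]
Similarly, $\mathfrak m'(x):=\int_{X'}k'(x-x_0)f(x_0)\,dx_0$ is at most $(1+R^{-3})f(x)$ and has integral $\mu(X')\ge1-C/R$. By \eqref{eq:slack}, the function $Ch^2-u_h-v_h\circ T$ is nonnegative, and its $\mu$-integral is $Ch^2-\int c_h\,d\pi_h$. Testing it against $\mathfrak m'$ gives
\[
\int_{X'}I'\,d\mu\ge\hbar^{-2}\int c_h\,d\pi_h-C/R .
\]
Adding \eqref{eq:primal} and \eqref{eq:dual} and integrating over $X'$, we arrive at
\begin{equation}\label{eq:key}
\int_{X'}\big(G+c\ve|J|^2\big)\,d\mu+\hbar^{-2}\int(1-\mathfrak m)\,c_h\,d\pi_h+\ve^2\le\ve\,\Omega(\theta),
\end{equation}
where
\[
\ve\,\Omega(\theta):=\int_{X'}(E_n-F_n)(p)\,d\mu(x_0)+C\Big(\int_{X'}\Xi(p)^2\,dx_0\Big)^{1/2}+C\ve^2 .
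\]
The function $\Omega\ge\ve$ is measurable and does not depend on the discrete solution. We claim that
\begin{equation}\label{eq:Omega}
\int_\Theta\Omega\,d\theta\le C\ve .
\end{equation}
The term with $\Xi$ is handled by \eqref{eq:transfer}. In the first term we may replace $f$ by a constant on each $P$, at a cost $O(R^{-3})$. For fixed $\tau$, the set of points $(x_0,\tau T(x_0)+t)$ with $x_0\in P^\circ$, $t\in[0,1]^d$ changes by a volume at most $C|P|/R$ under translations of length $CRh$. So replacing $E_m(p_z)$ by $E_m(p)$ in \eqref{eq:F} changes the integral over $X'\times\Theta$ by $O(1/R)$. After this replacement $E_n-F_n$ vanishes, because $\mean_z\omega_{m,z}=0$. This proves \eqref{eq:Omega}.

\medskip\noindent\emph{Step 4: the map.}
By \eqref{eq:bias},
\begin{align*}
\int k(x-x_0)\frac{f(x)}{f(x_0)}e_h(x)\,dx&=\hbar A^{1/2}\int\chi_n(\xi)(V_p(\eta)-\xi)\,d\Gamma+O(h/R)\\
&=\hbar A^{1/2}J+O(hS^{1/2}/R).
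\end{align*}
Moreover, $|e_h(x)|^2$ is at most the conditional mean of $C(c_h+h^2)$, and $\int_X(1-\mathfrak m)=|X\setminus X'|$. Hence \eqref{eq:key} implies
\[
\|k*e_h\|_{L^2(X')}^2+\|(1-\mathfrak m)e_h\|_{L^2(X)}^2\le Ch^2\Omega .
\]
Extend $e_h$ by zero. For a ball $\mathcal B$ of radius $H$, Fubini's theorem shows that $\int_{\mathcal B}\mathfrak m\,e_h$ and $\int_{\mathcal B\cap X'}k*e_h$ differ by at most the integral of $|e_h|$ over the $CRh$-neighborhood of $\partial\mathcal B$. This neighborhood has volume at most $C|\mathcal B|/R$. Since $|X\cap B_H(x)|\ge cH^d$ for $x\in X$, Young's inequality and \eqref{eq:consist} yield
\begin{equation}\label{eq:map}
\|T-\overline T_h\|_{L^2(X)}\le Ch\,\Omega^{1/2}.
\end{equation}

\medskip\noindent\emph{Step 5: the potentials.}
We may assume $\Omega\le1$. Let $\varrho:=\Omega^{1/(d+3)}\ge\ve$ and $Y_\varrho:=\{y\in Y:\dist(y,\partial Y)>2\varrho\}$. For $y_1\in Y_\varrho$, the function $\zeta(x):=\rho_\varrho(y_1-T(x))\det D^2\varphi(x)$ is nonnegative and bounded by $C\varrho^{-d}$, and it oscillates by at most $C\varrho^{-d-1}R^{-6}$ on each $P$. Therefore
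\[
\Big\|\zeta-\int_{X'}\zeta(x_0)k'(\cdot-x_0)\,dx_0\Big\|_{L^2(X)}\le C\varrho^{-d-1}R^{-1/2}.
\]
We test this against $v_h(T+\varsigma)-v_h(T)$, which is $O(h^2)$ in $L^2$ by \eqref{eq:first-dual}. Using \eqref{eq:key} and $R^{-1/2}\le\ve^2\le\ve\Omega$, we obtain
\[
\rho_\varrho*v_h(y_1+\varsigma)-\rho_\varrho*v_h(y_1)\le Ch^2\varrho^{-d-1}\ve\,\Omega .
\]
By \eqref{eq:first-dual} and Poincar\'e's inequality, the left-hand side equals
\[
\varsigma\cdot\nabla(\rho_\varrho*w_h)(y_1)+O(\ve h^3\varrho^{-d-2}).
\]
Letting $\varsigma=\pm\ve he_i$, we deduce $|\nabla(\rho_\varrho*w_h)|\le Ch\varrho^{-d-2}\Omega=Ch\varrho$ on $Y_\varrho$.

Now let $\bar c:=(w_h)_Y$, and solve $\dv\zeta=w_h-\bar c$ with $\zeta\in H^1_0(Y)$. By Friedrichs' inequality in the boundary layer, $\|\zeta-\rho_\varrho*(\zeta1_{Y_\varrho})\|_{L^2}\le C\varrho\|\nabla\zeta\|_{L^2}$. Since $\|\nabla w_h\|_{L^2}\le Ch$,
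\begin{align*}
\|w_h-\bar c\|_{L^2(Y)}^2=-\int_Y\zeta\cdot\nabla w_h&\le Ch\varrho\|\nabla\zeta\|_{L^2}+\int_{Y_\varrho}|\zeta|\,|\nabla(\rho_\varrho*w_h)|\\
&\le Ch\varrho\,\|w_h-\bar c\|_{L^2(Y)} .
\end{align*}
Thus $\|v_h-\bar c\|_{L^2(Y)}\le Ch\varrho$. By \eqref{eq:slack} and \eqref{eq:first}, it follows that $\|u_h+\bar c\|_{L^1(X)}\le Ch\varrho$. We apply Nash's inequality $\|w\|_{L^2}\le C\|w\|_{H^1}^{d/(d+2)}\|w\|_{L^1}^{2/(d+2)}$ to the smoothing of $u_h+\bar c$ given by Lemma \ref{L:first}, and get $\|u_h+\bar c\|_{L^2(X)}\le Ch\varrho^{2/(d+2)}$.

Together with \eqref{eq:map} and $\mathcal R_h\le Ch$, this shows that
\[
\mathcal R_h\le\Err_h(\theta):=Ch\min\{1,\Omega(\theta)\}^\vartheta,\qquad\vartheta:=\frac2{(d+2)(d+3)} .
\]
Finally, \eqref{eq:Omega} and Jensen's inequality give $\int_\Theta\Err_h^2\le Ch^2\ve^{2\vartheta}$. Since $\ve\le Ch^{\alpha\sigma/32}$, the theorem holds with $\delta:=\vartheta\sigma/32$.
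\end{proof}

\begin{Corollary}[almost every position]\label{C:ae}
Let Assumption \ref{A:reg} hold, and let $\cX^k,\cY^k$ be any node sets of mesh size $h_k\le2^{-k}$. Then for almost every $\theta\in\Theta$, all discrete solutions on the nodes $\cX^k,\cY^k_\theta$ satisfy
\[
\mathcal R_{h_k}=o\big(h_k^{1+\alpha\delta/2}\big)\qquad\text{as }k\to\infty .
\]
\end{Corollary}
\begin{proof}
The series $\sum_kh_k^{-2-\alpha\delta}\Err_{h_k}^2$ is integrable over $\Theta$, so it converges almost everywhere.
\end{proof}

The exceptional positions cannot be avoided, even for the simplest data.

\begin{Proposition}[exceptional positions]\label{P:example}
Let $X=Y=(0,1)^d$, $f=g=1$, and $\cX=\cY=h\mathbb Z^d$ with $1/h\in\mathbb N$. If $1\le\tau\le1+h/8$ and the fractional part of $t_1/h$ lies in $(0,\frac14)$, then every discrete solution satisfies $\mathcal R_h\ge ch$. In particular, the left-hand side of \eqref{eq:main} is at least $ch^{3/2}$.
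\end{Proposition}
\begin{proof}
Here $\varphi(x)=|x|^2/2$. The plan $(U_h,V_h)_\#\mu$ is monotone in each coordinate, hence optimal, so equality holds in \eqref{eq:LP} on its support for every discrete solution. Consider adjacent nodes $x_i$ and $x_i+he_1$, whose common face has first coordinate $r\in h(\mathbb Z+\frac12)\cap(0,1)$. The fractional part of $(\tau r+t_1)/h$ lies in $(\frac12,\frac78)$. Hence both nodes send mass to a node $y$ whose first coordinate is at least $r+h/16$. Therefore
\[
(\varphi_h-\varphi)(x_i+he_1)-(\varphi_h-\varphi)(x_i)=h\,(y\cdot e_1-r)\ge h^2/16 .
\]
Summing along lines gives $\mathcal R_h\ge ch$. These parameters $\theta$ form a set of measure $h/32$.
\end{proof}

We close with some comments on the scope of Theorem \ref{T:main}.

\begin{enumerate}[$\bullet$]
\item
Using the nodes $\cY_\theta$ for $\nu$ is equivalent to using the nodes $\cY$ for the image of $\nu$ under $y\mapsto\tau y+t$; the error $\mathcal R_h$ changes only by the factor $\tau$. The theorem can therefore be read as a statement about \emph{fixed} meshes and almost every homothetic copy of the target.

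\item
Proposition \ref{P:example} with $\tau=1$ shows that translations alone do not suffice. The two mesh sizes must be in generic ratio.

\item
Some post-processing of the map is necessary. Since $g$ is bounded, a map with $N$ values, such as $T_h\circ U_h$, is at distance at least $cN^{-1/d}$ from $T$ in $L^2(X)$. This is of order $h$ for quasi-uniform nodes.

\item
The estimates of \cite{LN} need only a Lipschitz map and allow an inexact plan. We require two-sided H\"older regularity and exact discrete solutions. The best exponent in \eqref{eq:main} lies in $(1,\frac32]$, and we leave its determination open.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AKM}
S.~Armstrong, T.~Kuusi, and J.-C. Mourrat, \emph{Quantitative Stochastic Homogenization and Large-Scale Regularity}, Grundlehren Math. Wiss., vol. 352, Springer, 2019.

\bibitem{AS}
S.~N. Armstrong and C.~K. Smart, \emph{Quantitative stochastic homogenization of convex integral functionals}, Ann. Sci. \'Ec. Norm. Sup\'er. \textbf{49} (2016), 423--481.

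\bibitem{BM}
S.~Balakrishnan and T.~Manole, \emph{Stability bounds for smooth optimal transport maps and their statistical implications}, arXiv:2502.12326 (2025).

\bibitem{BB}
F.~Barthe and C.~Bordenave, \emph{Combinatorial optimization over two random point sets}, S\'eminaire de Probabilit\'es XLV, Lecture Notes in Math., vol. 2078, Springer, 2013, pp.~483--535.

\bibitem{Berman}
R.~J. Berman, \emph{Convergence rates for discretized Monge--Amp\`ere equations and quantitative stability of optimal transport}, Found. Comput. Math. \textbf{21} (2021), 1099--1140.

\bibitem{BS}
J.~H. Bramble and A.~H. Schatz, \emph{Higher order local accuracy by averaging in the finite element method}, Math. Comp. \textbf{31} (1977), 94--111.

\bibitem{Brenier}
Y.~Brenier, \emph{Polar factorization and monotone rearrangement of vector-valued functions}, Comm. Pure Appl. Math. \textbf{44} (1991), 375--417.

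\bibitem{Caffarelli}
L.~A. Caffarelli, \emph{Boundary regularity of maps with convex potentials--II}, Ann. of Math. (2) \textbf{144} (1996), 453--496.

\bibitem{CPP}
E.~Cazelles, E.~Pauwels, and L.~Portales, \emph{Statistical estimation of Monge transport maps via Brenier potentials}, arXiv:2604.22366 (2026).

\bibitem{DEHP}
B.~Dembin, D.~Elboim, D.~Hadas, and R.~Peled, \emph{Minimal surfaces in random environment}, arXiv:2401.06768 (2024).

\bibitem{Ford}
W.~Ford, \emph{Quantitative uniqueness of Kantorovich potentials}, arXiv:2603.29595 (2026).

\bibitem{Galdi}
G.~P. Galdi, \emph{An Introduction to the Mathematical Theory of the Navier--Stokes Equations}, second ed., Springer, 2011.

\bibitem{Gigli}
N.~Gigli, \emph{On H\"older continuity-in-time of the optimal transport map towards measures along a curve}, Proc. Edinb. Math. Soc. (2) \textbf{54} (2011), 401--409.

\bibitem{GO}
M.~Goldman and F.~Otto, \emph{A variational proof of partial regularity for optimal transportation maps}, Ann. Sci. \'Ec. Norm. Sup\'er. \textbf{53} (2020), 1209--1233.

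\bibitem{GLPS}
F.~Golse, P.-L. Lions, B.~Perthame, and R.~Sentis, \emph{Regularity of the moments of the solution of a transport equation}, J. Funct. Anal. \textbf{76} (1988), 110--125.

\bibitem{GMS}
A.~Gonz\'alez-Sanz, G.~Mordant, and S.~Sheng, \emph{Empirical optimal transport potentials: fast rates and a functional central limit theorem}, arXiv:2608.00649 (2026).

\bibitem{HS}
M.~Huesmann and K.-T. Sturm, \emph{Optimal transport from Lebesgue to Poisson}, Ann. Probab. \textbf{41} (2013), 2426--2478.

\bibitem{Kendall}
D.~G. Kendall, \emph{On the number of lattice points inside a random oval}, Quart. J. Math. Oxford Ser. \textbf{19} (1948), 1--26.

\bibitem{LN}
W.~Li and R.~H. Nochetto, \emph{Quantitative stability and error estimates for optimal transport plans}, IMA J. Numer. Anal. \textbf{41} (2021), 1941--1965.

\bibitem{MBNW}
T.~Manole, S.~Balakrishnan, J.~Niles-Weed, and L.~Wasserman, \emph{Plugin estimation of smooth optimal transport maps}, Ann. Statist. \textbf{52} (2024), 966--998.

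\bibitem{OR}
A.~M. Oberman and Y.~Ruan, \emph{An efficient linear programming method for optimal transportation}, arXiv:1509.03668 (2015).

\bibitem{Villani}
C.~Villani, \emph{Optimal Transport: Old and New}, Grundlehren Math. Wiss., vol. 338, Springer, 2009.

\end{thebibliography}
\end{document}
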